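# No Hard Phase in Log-Concave and Self-Decomposable Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing can stall at a fixed point whose error exceeds the Bayes risk. The absence of such a hard phase is usually checked numerically, one model at a time. For orthogonally invariant designs, even the Bayes risk is known mainly through a replica prediction. We prove that no hard phase occurs when the prior is log-concave or self-decomposable and the channel is log-concave or adds self-decomposable noise. Under finite-variance and finite-information assumptions, the result holds for every sampling ratio and every bounded design spectrum. State evolution has a unique fixed point, the replica formulas are exact, and vector message passing attains the Bayes risk. The result covers perceptron, logistic, Poisson, and multiclass models. It also covers Student-t and normal-gamma priors and Cauchy noise, whose posteriors need not be log-concave. The proof rests on one inequality for posterior covariance. In scalar linear regression, this inequality characterizes the priors that never produce a hard phase.

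## 1 Introduction

Consider two signals observed through random linear measurements. In the first, most coordinates are zero and the others are Gaussian. In the second, each coordinate is Gaussian with its own variance, drawn from a unit-scale gamma law of shape $0.01$. About $88\%$ of those coordinates have standard deviation below $10^{-3}$, so the two signals look alike. The first has a well-known hard phase: over a range of sample sizes, approximate message passing (AMP) stops far above the Bayes risk (Krzakala et al., 2012). We show that the second has no hard phase at any sampling ratio or positive noise level.

The error of AMP follows a deterministic recursion called state evolution. For designs with independent entries, AMP is optimal when this recursion reaches the global optimizer of a potential (Barbier et al., 2019). That theorem leaves open which models meet the condition. For orthogonally invariant designs, the potential is itself a prediction (Takeda et al., 2006; Kabashima, 2008; Tulino et al., 2013). The proofs we know require a Gaussian prior, a Gaussian factor in the design, or a high-temperature condition on the spectrum.

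Two things must therefore be established. The first is uniqueness of the fixed point. Every fixed point balances the degrees of freedom of a prior denoiser against those of a channel denoiser. If both quantities increase with the precision of their inputs, the balance holds only once. Log-concavity gives this monotonicity through a covariance bound. Self-decomposability gives it through data processing.

The second is that the fixed point equals the Bayes risk. We reveal the labels gradually and then reveal the signal through a Gaussian channel. Message passing bounds the rate at which information accumulates. Uniqueness persists along the path, so these bounds integrate to the correct total and must be tight.

**Contributions.**

- We prove that state evolution has a unique fixed point for log-concave and self-decomposable models. The log-concave result allows any fixed number of outputs.
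- For these models we prove the replica formulas and the Bayes optimality of vector AMP under every orthogonally invariant design with bounded spectrum.
- We prove a converse. Every scalar prior with finite third moment that violates our condition has a hard phase in some Gaussian linear model.

Appendices A–E contain the proofs.

## 2 Generalized linear models with invariant designs

Fix $k\ge1$. The signal is $x\in(\mathbb R^k)^n$, and $z=Ax\in(\mathbb R^k)^m$. The design $A$ acts as $A\otimes I_k$, and a $k\times k$ matrix acts on each entry. Monotonicity of matrices refers to the positive semidefinite order. We assume the following throughout.

**(P)** The entries of $x$ are independent copies of a vector $X$ with finite second moment and nonsingular covariance. Write $\rho=\mathbb E XX^\top$.

**(D)** The design is $A=UDV^\top$, where $U,V$ are Haar orthogonal and $U,V,x$ are independent. The rectangular diagonal matrix $D$ is deterministic, nonnegative, and uniformly bounded. We have $m/n\to\delta\in(0,\infty)$. The spectral law of $A^\top A$ converges to the law of a variable $L$ with $\mathbb EL>0$.

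**(C)** Given $(x,A)$, the labels $y_i\sim P_{z_i}$ are independent and take values in a Polish space. For some probability measure $Q$ and constant $B$,
$$J(z):=D_{\rm KL}(P_z\|Q)\le B(1+\|z\|^2).$$

Designs with independent $N(0,1/n)$ entries are included by conditioning on their singular values. The quantities of interest are
$$\mathrm{mmse}_n=\tfrac1n\mathbb E\|x-\mathbb E[x\mid A,y]\|^2,\qquad i_n=\tfrac1nI(x;y\mid A).$$

Two local experiments describe their limits. Let $G$ be an independent standard Gaussian. For $a\succeq0$, put $r=aX+a^{1/2}G$ and
$$M_X(a)=\mathbb E\operatorname{Cov}(X\mid r),\qquad I_X(a)=I(X;r).$$
Let $c_0=\delta\rho^{-1}/\mathbb EL$. For $c\succeq c_0$, take $\omega\sim N(0,c_0^{-1}-c^{-1})$, $Z=\omega+c^{-1/2}G$, and $Y\sim P_Z$. Put
$$M_Z(c)=\mathbb E\operatorname{Cov}(Z\mid\omega,Y),\qquad I_Z(c)=I(Z;Y\mid\omega).$$

State evolution starts at $(a_0,c_0)=(0,c_0)$ and maps $(a,c)$ to $(a^+,c^+)$ by
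$$b=M_X(a)^{-1}-a,\qquad e=M_Z(c)^{-1}-c,\tag{1}$$
$$a^+=\big(\mathbb E(b+Le)^{-1}\big)^{-1}-b,\qquad c^+=\delta\big(\mathbb E\,L(b+Le)^{-1}\big)^{-1}-e.\tag{2}$$
The error after $j$ steps is $\operatorname{tr}M_X(a_j)$, which is nonincreasing in $j$. A model is in a *hard phase* if
$$\limsup_n\mathrm{mmse}_n<\lim_j\operatorname{tr}M_X(a_j).$$

## 3 Posterior covariance controls the fixed points

Define
$$\phi(a)=\operatorname{tr}\big(aM_X(a)\big),\qquad\psi(c)=\operatorname{tr}\big(cM_Z(c)\big).$$
Call the prior *scale monotone* if $\phi$ is nondecreasing. Call it *strictly* scale monotone if $\phi(a')>\phi(a)$ whenever $a'\succeq a$ and $a'\ne a$. Use the same terms for the channel, with $\psi$ in place of $\phi$.

Let $C$ denote the posterior covariance in the relevant local experiment. In the interiors of the domains,
$$\nabla\phi(a)=\mathbb E[C-CaC],\qquad\nabla\psi(c)=\mathbb E[C-CcC].\tag{3}$$
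Scale monotonicity is thus an averaged form of the bound $C\preceq a^{-1}$.

A channel is *log-concave* if it has densities $p(y\mid z)$, with respect to a common measure, that are log-concave in $z$. Indicators of convex sets are allowed.

**Proposition 1 (Log-concave models).** *For every $k$, a log-concave prior is strictly scale monotone and a log-concave channel is scale monotone.*

The averaged inequality holds well beyond this class. A real variable $W$ is *self-decomposable* if, for each $\theta\in(0,1)$, it has the law of $\theta W+S_\theta$ for some $S_\theta$ independent of $W$.

**Proposition 2 (Self-decomposable models).** *Let $k=1$. A self-decomposable prior is strictly scale monotone. A channel $Y=Z+W$ with independent self-decomposable noise is scale monotone.*

**Theorem 3 (Unique fixed point).** *Suppose the prior and channel are scale monotone, at least one of them strictly. Then (1)–(2) has exactly one fixed point $(a_*,c_*)$ with $a_*\succeq0$ and $c_*\succeq c_0$. State evolution increases to it.*

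The proof uses an identity that holds at every fixed point and does not involve the design spectrum:
$$\phi(a)+\delta\psi(c)=\delta k.\tag{4}$$
The recursion preserves order, so it has a least fixed point. Any other fixed point would make the left side of (4) strictly larger.

## 4 Attaining the Bayes risk

We use vector AMP (Schniter et al., 2016; Rangan et al., 2019). Posterior means need not be Lipschitz in our setting, so we specify the denoisers.

A prior denoiser is *admissible* if it is a Lipschitz function $\hat X$ of $r$ and, in the local experiment, $\hat X-X$ is orthogonal in $L^2$ to all coordinates of $\hat X$ and $r$. A channel denoiser is admissible if it is a Lipschitz function $\hat Z$ of $\omega$ and finitely many bounded measurable features of $Y$, with $\hat Z-Z$ orthogonal to $\hat Z$ and $\omega$.

Such Lipschitz functions are dense in $L^2$. Linear regression of the target on one of them and on the incoming message enforces the orthogonality. Admissible denoisers therefore approximate the posterior means arbitrarily well.

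**Algorithm 1 (Vector AMP).** Start from $r=0$, $\omega=0$, $a=0$, and $c=c_0$. Repeat these steps.

1. Apply an admissible denoiser to each $r_i$, obtaining $\hat x$. Let $v=\mathbb E(\hat X-X)(\hat X-X)^\top$. Set $b=v^{-1}-a$ and $p=v^{-1}\hat x-r$.
2. Apply an admissible denoiser to each $(\omega_i,y_i)$, obtaining $\hat z$. Let $w=\mathbb E(\hat Z-Z)(\hat Z-Z)^\top$. Set $e=w^{-1}-c$ and $g=w^{-1}\hat z-c\omega$.
3. Compute $\bar x=(I\otimes b+A^\top A\otimes e)^{-1}(p+A^\top g)$.
4. Replace $(a,c)$ by $(a^+,c^+)$ from (2). Set $r=(a+b)\bar x-p$ and $\omega=c^{-1}\big((c+e)A\bar x-g\big)$.

After one singular value decomposition, an iteration takes $O(mn)$ operations and $m+n$ denoiser calls.

**Theorem 4 (Replica formulas and Bayes optimality).** *Assume the hypotheses of Theorem 3, and define $b_*,e_*$ by (1). Then*
$$\lim_n\mathrm{mmse}_n=\operatorname{tr}M_X(a_*),$$
$$\lim_ni_n=I_X(a_*)+\delta I_Z(c_*)+\frac12\mathbb E\log\frac{\det(b_*+Le_*)}{\det(a_*+b_*)}-\frac\delta2\log\frac{\det(c_*+e_*)}{\det c_*}.$$
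*For every $\varepsilon>0$, there are admissible denoisers and an iteration count, both independent of $n$, for which $n^{-1}\|\hat x-x\|^2$ converges in probability to a constant at most $\operatorname{tr}M_X(a_*)+\varepsilon$.*

Combining Theorem 4 with the two propositions gives the main conclusion.

**Corollary 5 (No hard phase).** *Take any prior and any channel from Propositions 1 and 2. Under (P), (D), and (C), the model is never in a hard phase.*

In linear regression, the condition on the prior cannot be weakened.

**Theorem 6 (Characterization).** *Let $k=1$ and $\mathbb E|X|^3<\infty$, and consider linear measurements with Gaussian noise. If $\phi$ is nondecreasing, no design satisfying (D) has a hard phase at any positive noise level. Otherwise, the design with independent Gaussian entries has a hard phase at some sampling ratio and positive noise level.*

## 5 Examples

Any prior in the table may be paired with any channel of the same dimension.

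| | Log-concave | Self-decomposable, $k=1$ |
|---|---|---|
| Priors | Gaussian, Laplace, elastic net, exponential, group Laplace, uniform on a convex body | Student-t with more than two degrees of freedom, normal-gamma, normal-beta-prime with finite variance, gamma, log-normal |
| Channels | Noiseless sign, probit, logistic, finite interval quantizers, Poisson with log link, softmax, argmax | Additive Gaussian, Laplace, Student-t, Cauchy, or stable noise |

**Shrinkage priors.** Gamma, inverse gamma, beta-prime, and log-normal laws are self-decomposable (Bondesson, 1992). Normal variance mixtures inherit the property. Indeed, if $T\ge0$ has the law of $\theta^2T+S$, then $S\ge0$, and $\sqrt TG$ has the law of $\theta\sqrt TG+\sqrt SG'$. This covers the normal-gamma prior of Griffin and Brown (2010) used in the introduction.

**The information condition.** Condition (C) holds for finite label sets with $Q$ uniform. For additive noise with bounded density and finite logarithmic moment, take $Q$ Cauchy. For Poisson labels, take $Q(\{y\})\propto(1+y)^{-2}$.

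## 6 Related work

For designs with independent entries, Reeves and Pfister (2019) and Barbier et al. (2019) prove replica formulas and reduce the optimality of AMP to a property of the potential. Cornacchia et al. (2023) solve the multiclass equations numerically and find no gap for the Gaussian teacher they study. Barbier et al. (2022) prove replica symmetry for log-concave Gibbs measures. Log-concave posteriors can also be sampled in polynomial time, so for that class our contribution is the exact risk and its attainment by message passing. For the self-decomposable class, we know of no earlier proof that an efficient estimator attains the Bayes risk at all sampling ratios.

For invariant designs, Barbier et al. (2018) treat products involving Gaussian matrices. Maillard et al. (2020) treat generalized linear models with a Gaussian prior or a Gaussian factor in the design. Li et al. (2024) treat linear regression under a high-temperature condition. Ma and Ping (2017), Rangan et al. (2019), and Zhang et al. (2026) give algorithms whose fixed points agree with the replica predictions. Theorem 4 identifies the fixed point with the true Bayes risk for all scale monotone models covered by Theorem 3.

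The functions in (4) have appeared in other roles. The limit of $\phi$ is the MMSE dimension (Wu and Verdú, 2011), and its supremum is the noiseless AMP threshold (Donoho et al., 2013). Ma et al. (2021) use monotonicity of a normalized channel error to compare design spectra. Appendix F records the sources of our proof techniques.

## 7 Limitations and conclusion

The results are asymptotic and assume that the prior and channel are correctly specified. Finite variance excludes the horseshoe and Cauchy priors. Condition (C) excludes noiseless continuous measurements. The converse concerns scalar linear regression, and we do not prove the invariant-design replica formula for models that violate scale monotonicity.

Within this scope, one covariance inequality rules out a hard phase for all designs at once. It holds for log-concave models and for standard continuous shrinkage priors, however strongly they concentrate near zero.

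## Appendix A. Covariance identities and the two model classes

We use the following Gaussian channel identities (Guo et al., 2005; Payaró and Palomar, 2009; Reeves et al., 2018). Observe a square-integrable vector at precision $a$, possibly with side information. Its expected posterior covariance $M(a)=\mathbb EC$ is continuous on $a\succeq0$, and its mutual information has gradient $M(a)/2$. For $a\succ0$, the derivative of $M$ in direction $h$ is
$$M'(a)[h]=-\mathbb E[ChC].\tag{5}$$
If fourth moments are finite, (5) extends to the closed cone.

The variable $\omega$ is equivalent to an observation of $Z\sim N(0,c_0^{-1})$ at precision $c-c_0$. Thus (5) applies to $M_Z$, with $Y$ as side information, and (3) follows. Differentiating
$$I_Z(c)=I(Z;Y)+I(Z;\omega\mid Y)-I(Z;\omega)$$
gives
$$\nabla I_Z(c)=\tfrac12\big(M_Z(c)-c^{-1}\big)\preceq0.\tag{6}$$
Condition (C) gives $I(Z;Y)<\infty$. Since $I_Z(c)=I(Z;Y)-I(\omega;Y)$, lower semicontinuity of mutual information yields
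$$I_Z(\tau I)\to0\quad\text{as }\tau\to\infty.\tag{7}$$

The inverses in (1) exist. The posterior of $X$ is equivalent to its prior, and the posterior of $Z$ has a density almost surely because $I_Z(c)<\infty$. Comparison with linear estimators gives $b\succeq\rho^{-1}$ and $e\succeq0$. These bounds also hold in Algorithm 1.

*Proof of Proposition 1.* For a log-concave prior density $p$, put
$$\ell(u)=\log\int p(x)\exp\!\big(-\tfrac12(x-u)^\top a(x-u)\big)\,dx.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell$ is concave. Its Hessian is $aCa-a$, where $C$ is the posterior covariance at $r=au$. Hence $a^{1/2}Ca^{1/2}\preceq I$, or equivalently $a\preceq C^{-1}$. Therefore
$$C-CaC=C(C^{-1}-a)C\succeq0.$$
The same argument with $p(Y\mid\cdot)$ and $c$ proves the channel statement.

Log-concave priors have all moments, so (3) holds for every $a\succeq0$. Suppose $u^\top\nabla\phi(a)u=0$. Then $(C^{-1}-a)Cu=0$ almost surely. Taking expectations gives $u=aM_X(a)u$, that is, $bM_X(a)u=0$. Both matrices are invertible, so $u=0$. Thus $\nabla\phi\succ0$ everywhere. ∎

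*Proof of Proposition 2.* With $T=G+\sqrt aX$, we have $\phi(a)=\mathbb E\operatorname{Var}(G\mid T)$. Let $a'>a>0$. Self-decomposability gives an independent $S$ such that $\sqrt aX+S$ has the law of $\sqrt{a'}X$. Hence
$$\phi(a')=\mathbb E\operatorname{Var}(G\mid T+S)\ge\mathbb E\operatorname{Var}(G\mid T,S)=\phi(a).$$

Equality would force $f(T)=f_1(T+S)$ almost surely, where $f$ and $f_1$ are the two conditional means of $G$. Both are continuous, and $T$ has a positive density $p_T$. So $f(u)=f_1(u+s)$ for every real $u$ and every $s$ in the support of $S$. The variance of $S$ is $(a'-a)\operatorname{Var}X>0$, which makes $f$ periodic. But $f=-(\log p_T)'$. Translation by a period would then multiply $p_T$ by a constant, contradicting integrability. Also $\phi(0)=0<\phi(a')$, so $\phi$ is strictly increasing.

For the additive channel, $\psi(c)=\mathbb E\operatorname{Var}(G\mid G+\sqrt cW)$. The displayed comparison applies again and needs no moments of $W$. ∎

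## Appendix B. Uniqueness along an information path

We prove Theorem 3 for a family of models. Retain each label independently with probability $s\in[0,1]$ and erase it otherwise. Also reveal $\sqrt t\,x_i+G_i'$ for every $i$, where $t\ge0$ and the noise is independent standard Gaussian. In (1), the local errors become
$$M_X(a+tI),\qquad sM_Z(c)+(1-s)c^{-1}.$$
The corresponding traces are
$$\phi_t(a)=\phi(a+tI)-t\operatorname{tr}M_X(a+tI),\qquad\psi_s(c)=s\psi(c)+(1-s)k.$$
They inherit monotonicity. They also inherit strictness, provided $s>0$ in the second case. The original model is $(s,t)=(1,0)$.

Let $L'$ have the limiting spectral law of $AA^\top$. Then $\delta\,\mathbb Ef(L')=\mathbb Ef(L)$ for continuous $f$ with $f(0)=0$.

**The recursion preserves order.** Suppose $M(\theta)=\mathbb EC$ satisfies (5). For $h\succeq0$,
$$\mathbb E[ChC]-MhM=\mathbb E[(C-M)h(C-M)]\succeq0.$$
So $M(\theta)^{-1}-\theta$ is nondecreasing. This applies to both local errors, with boundary points covered by continuity. It also applies to $C=(b+Le)^{-1}$ as a function of $b$, and to $C=L'(b+L'e)^{-1}$ as a function of $e$. Monotonicity of $a^+$ in $e$ and of $c^+$ in $b$ is immediate.

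The update is therefore nondecreasing in $(a,c)$. It is also nondecreasing in $(s,t)$, since both local errors decrease. At $(b,e)=(\rho^{-1},0)$, equation (2) returns $(0,c_0)$. Hence the iterates increase and stay below every fixed point. This step does not use scale monotonicity.

**The iterates are bounded.** The derivative of $\tau M_X(\tau I)$ is $\nabla\phi(\tau I)\succeq0$. Thus $M_X(\tau I)^{-1}\preceq\tau M_X(I)^{-1}$ for $\tau\ge1$. Taking $\tau=1+t+\|a\|$ gives $\|b\|\le B_1(1+\|a\|)$, with $B_1$ depending on $t$.

By (6),
$$\frac d{d\tau}I_Z(\tau I)=-\frac{k-\psi(\tau I)}{2\tau}.$$
The numerator is nonnegative and nonincreasing. It tends to zero because $I_Z\ge0$. Since $\tau M_Z(\tau I)\preceq I$, it follows that $\tau M_Z(\tau I)\to I$. So $e=o(\tau)$ at $c=\tau I$ and $s=1$. By monotonicity, $\|e\|=o(\|c\|)$ as $\|c\|\to\infty$, for every $s$.

Operator convexity of the inverse gives $a^+\preceq(\mathbb EL)e$. Also $c^+\preceq\delta(b+L_{\max}e)/\mathbb EL$, where $L_{\max}$ bounds $L$. Because $a_j\preceq a_{j+1}$,
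$$\|c_j\|\le\|c_{j+1}\|\le B_2(1+\|e_j\|).$$
Hence $c_j$ is bounded, and so are $e_j$ and $a_j$. The iterates converge to the least fixed point.

**The fixed point is unique.** Put $K=(b+Le)^{-1}$. At a fixed point, $\mathbb EK=(a+b)^{-1}$ and $\mathbb E[LK]=\delta(c+e)^{-1}$. Taking the trace of $\mathbb E[(b+Le)K]=I$ gives
$$\big(k-\phi_t(a)\big)+\delta\big(k-\psi_s(c)\big)=k,$$
which is (4).

Let $(a,c)$ be the least fixed point and $(a',c')$ another. Monotonicity and this identity force $\phi_t(a')=\phi_t(a)$ and $\psi_s(c')=\psi_s(c)$.

- If $\phi_t$ is strict, then $a'=a$ and $b'=b$. The values of $\mathbb EK$ agree. Since $e'\succeq e$ and $\Pr(L>0)>0$, we get $e'=e$, and then $c'=c$.
- If $\psi_s$ is strict, then $c'=c$ and $e'=e$. The values of $\mathbb E[LK]$ agree. Since $b'\succeq b$, we get $b'=b$, and then $a'=a$.
- If $s=0$, every fixed point has $e=0$ and $a=0$, which determine $b$ and $c$.

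This proves Theorem 3. ∎

Write $\theta_*(s,t)=(a_*,b_*,c_*,e_*)$ for the fixed point. It is nondecreasing in $(s,t)$ and hence locally bounded. Limits of fixed points are fixed points, so uniqueness makes $\theta_*$ continuous.

## Appendix C. State evolution for admissible denoisers

We work in the $(s,t)$ model, where the prior denoiser also receives the side observation. An array *converges* if the empirical law of its rows converges in probability in the quadratic Wasserstein distance. Convergence survives rowwise continuous maps of linear growth and perturbations of norm $o_P(\sqrt n)$.

**Lemma 7 (State evolution).** *Fix admissible denoisers and a bounded measurable feature vector $\kappa$ of a label and its erasure flag. At each iteration of Algorithm 1, the arrays $(x_i,G_i',r_i)$ and $(z_i,\omega_i,\kappa_i)$ converge to their laws in the local experiments with the current parameters. With $K=(b+Le)^{-1}$,*
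$$n^{-1}\|\bar x-x\|^2\to\operatorname{tr}\mathbb EK,\qquad n^{-1}\|A(\bar x-x)\|^2\to\operatorname{tr}\mathbb E[LK]$$
*in probability. The features may depend on erased labels, which the algorithm does not see.*

*Proof.* Enlarge $\kappa$ to include all features used by the denoisers. We reveal $U$ and $V$ one matrix-vector product at a time, treating the $k$ columns separately.

**One product.** Let $O$ be either Haar matrix, of size $N$. Call the vectors already multiplied by $O$ its *inputs*, and the vectors obtained from $O^\top$ its *returns*. Suppose their normalized Gram matrix has a nonsingular limit in which inputs are orthogonal to returns.

Let $u$ be a new input that is determined by the past, converges jointly with these vectors, and is asymptotically orthogonal to the returns. Use the limiting regression coefficients on earlier inputs to write $u=\sum_i\lambda_iu_i+u_\perp$, with $N^{-1}\|u_\perp\|^2\to\tau^2$. The projection of $u_\perp$ on the span $S$ of inputs and returns has norm $o_P(\sqrt N)$. Given the past, $O$ is a uniform isometry from $S^\perp$ to $(OS)^\perp$. These spaces have bounded codimension, so
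$$Ou=\sum_i\lambda_iOu_i+\tau G_N+o_P(\sqrt N),$$
where $G_N$ is standard Gaussian and independent of the past.

If $\tau=0$, use the first sum in place of $Ou$ and reveal nothing. This keeps the Gram limit nonsingular. All steps after the labels are drawn are Lipschitz, so the replacement changes later arrays by $o_P(\sqrt N)$. The same argument applies to $O^\top$. Orthogonality between inputs and returns persists because $\langle u,O^\top u'\rangle=\langle Ou,u'\rangle$.

It therefore suffices to check that each new input is asymptotically orthogonal to the earlier returns. The outputs of each of $V^\top,V,U,U^\top$ then converge to a centered Gaussian family with the second moments of its inputs. Each family is built from its own innovations, which are independent of everything revealed before them.

**Initialization.** The first products are $\tilde x=V^\top x$ and $z=UD\tilde x$. Their limiting second moments are $\rho$ and $c_0^{-1}$, so no replacement occurs before the labels are drawn.

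Fixed corners of a rescaled Haar matrix converge in total variation to Gaussian arrays (Diaconis et al., 1992). Any two rows of $z$ thus converge in total variation to independent copies of $Z$. Exchangeability and Chebyshev's inequality give the law of large numbers for bounded measurable functions of $(z_i,\kappa_i)$. Second moments converge as well, so this array converges.

**Error recursion.** Define
$$\xi=r-ax,\qquad\eta=p-bx,\qquad\chi=c(\omega-z),\qquad\zeta=g-ez.$$
With $\Delta=\bar x-x$, the algorithm becomes
$$\eta=v^{-1}(\hat x-x)-\xi,\qquad\zeta=w^{-1}(\hat z-z)-\chi,$$
$$\Delta=(I\otimes b+A^\top A\otimes e)^{-1}(\eta+A^\top\zeta),$$
$$\xi^+=(a^++b)\Delta-\eta,\qquad\chi^+=(c^++e)A\Delta-\zeta.$$

We use the same letters for the limiting variables. The induction hypothesis has two parts:

1. The variables $\xi$ obtained so far are centered and jointly Gaussian, independently of $(X,G')$. The latest has $\mathbb E\xi\xi^\top=a$.
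2. The variables $\chi$ are centered and jointly Gaussian with $Z$. Given $Z$, they are independent of the label and its flag. The latest has $\mathbb E\chi\chi^\top=c$ and $\mathbb E\chi Z^\top=-I$.

These properties hold initially, with $\xi=0$ and $\chi=-c_0Z$. They imply $\mathbb E\chi\omega^\top=0$ and hence give the stated local laws.

**Denoising.** Admissibility gives $\mathbb E(\hat X-X)X^\top=-v$ and $\mathbb E(\hat X-X)\xi^\top=va$. Therefore
$$\mathbb E\eta\xi^\top=0,\qquad\mathbb E\eta X^\top=-I,\qquad\mathbb E\eta\eta^\top=b.$$
Likewise $\mathbb E(\hat Z-Z)Z^\top=-w$ and $\mathbb E(\hat Z-Z)\chi^\top=wc$, so
$$\mathbb E\zeta\chi^\top=0,\qquad\mathbb E\zeta Z^\top=0,\qquad\mathbb E\zeta\zeta^\top=e.$$
An earlier $\xi$ is a linear function of the current one plus a centered Gaussian independent of $(X,G',\xi)$. It is therefore orthogonal to $\eta$. Regression on $(Z,\chi)$ shows in the same way that every earlier $\chi$ is orthogonal to $\zeta$. We may thus reveal $\tilde\eta=V^\top\eta$ and $\tilde\zeta=U^\top\zeta$.

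**The linear step.** Align the two sets of spectral coordinates on their first $\min(m,n)$ indices. On the remaining indices, the singular value is zero and the missing variables have zero coefficients. The families $(\tilde X,\tilde\eta_0,\ldots,\tilde\eta_j)$ and $(\tilde\zeta_0,\ldots,\tilde\zeta_j)$ are independent of each other and of the singular value.

The limit of $V^\top\Delta$ is $K(\tilde\eta+\sqrt L\tilde\zeta)$. Its second moment is $\mathbb EK=(a^++b)^{-1}$. Its cross moment with any member $H$ of the first family is $(\mathbb EK)\,\mathbb E\tilde\eta H^\top$. Hence $V^\top\xi^+$ is orthogonal to that family and has second moment $a^+$.

With $K'=(b+L'e)^{-1}$, the limit of $U^\top A\Delta$ is $\sqrt{L'}K'(\tilde\eta+\sqrt{L'}\tilde\zeta)$. Its second moment is $\mathbb E[L'K']=(c^++e)^{-1}$. Its cross moment with any member $H$ of the second family is $\mathbb E[L'K']\,\mathbb E\tilde\zeta H^\top$. Hence $U^\top\chi^+$ is orthogonal to that family and has second moment $c^+$. Its cross moment with $\sqrt{L'}\tilde X$, the limit of $U^\top z$, is $\mathbb E\tilde\eta\tilde X^\top=-I$.

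Multiplication by $V$ and $U$ now restores the induction hypothesis. The second moments computed above give the two error limits. ∎

The maps (1)–(2) are continuous. Choosing the denoisers successively, we can therefore make any finite number of parameter iterates arbitrarily close to state evolution.

## Appendix D. Proof of Theorem 4

Let $i_n(s,t)$ and $\mathrm{mmse}_n(s,t)$ refer to the model of Appendix B.

**Differentiating the prediction.** For $\theta=(a,b,c,e)$, define
$$\mathcal F(\theta;s,t)=I_X(a+tI)+\delta sI_Z(c)+\frac12\mathbb E\log\frac{\det(b+Le)}{\det(a+b)}-\frac\delta2\log\frac{\det(c+e)}{\det c}.$$
Its gradients in $a,b,c,e$ are one half of
$$M_X(a+tI)-(a+b)^{-1},\qquad\mathbb EK-(a+b)^{-1},$$
$$\delta\big(sM_Z(c)+(1-s)c^{-1}-(c+e)^{-1}\big),\qquad\mathbb E[LK]-\delta(c+e)^{-1}.$$
They are continuous and vanish at $\theta_*(s,t)$. Put $\mathcal F_*(s,t)=\mathcal F(\theta_*(s,t);s,t)$.

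Along a horizontal or vertical segment, $\theta_*$ is continuous and monotone, so it has bounded variation. Apply the mean value theorem on a partition of the segment. As the mesh shrinks, $\nabla_\theta\mathcal F$ tends to zero uniformly at the intermediate points. The increments of $\theta_*$ thus contribute nothing in the limit, and
$$\partial_s\mathcal F_*=\delta I_Z(c_*),\qquad\partial_t\mathcal F_*=\tfrac12\operatorname{tr}M_X(a_*+tI).\tag{8}$$

At $s=0$ we have $\mathcal F_*(0,t)=I_X(tI)$ and $c_*(0,t)\succeq(\delta t/\mathbb EL)I$. Equations (6)–(8) give
$$0\le\mathcal F_*(1,T)-I_X(TI)\le\delta I_Z(c_*(0,T))\longrightarrow0\quad\text{as }T\to\infty.\tag{9}$$

**Bounding the derivative in $t$.** By Lemma 7 and Appendix B, Algorithm 1 achieves a limiting error arbitrarily close to $\operatorname{tr}M_X(a_*+tI)$. This proves the algorithmic assertion of the theorem. Clipping each output entry to a large ball makes the normalized loss uniformly integrable, at an arbitrarily small cost in the limit. Therefore
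$$\limsup_n\partial_ti_n(1,t)=\tfrac12\limsup_n\mathrm{mmse}_n(1,t)\le\partial_t\mathcal F_*(1,t).\tag{10}$$

**Bounding the derivative in $s$.** Fix $s<1$ and $t=0$. Let $\mathcal D$ consist of $A$ and the possibly erased labels with indices $2,\ldots,m$. Differentiating the average over erasure patterns and using exchangeability gives
$$\partial_si_n=\frac mnI(x;y_1\mid\mathcal D)=\frac mn\Big(\mathbb EJ(z_1)-\mathbb ED_{\rm KL}(P_{y_1\mid\mathcal D}\|Q)\Big).\tag{11}$$
The variable $z_1$ converges to $Z$ in total variation, and $\mathbb E\|z_1\|^2\to\mathbb E\|Z\|^2$. Condition (C) then gives $\mathbb EJ(z_1)\to\mathbb EJ(Z)$.

Run Algorithm 1 for a fixed number of steps with the first label erased. Let $c$ be its final channel precision. The resulting $\omega_1$ is a function of $\mathcal D$. For bounded $F$, the variational formula for relative entropy gives
$$\mathbb ED_{\rm KL}(P_{y_1\mid\mathcal D}\|Q)\ge\mathbb E\Big[F(\omega_1,y_1)-\log\int\exp F(\omega_1,y)\,Q(dy)\Big].$$

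Take $F$ bounded and Lipschitz in $\omega$ and in finitely many bounded features of $y$. The right side equals the corresponding expectation in the ordinary run, conditional on erasure of the first label. Apply Lemma 7 with these features and the erasure flag. By exchangeability, the expectation converges to its value for the local pair $(\omega,Y)$.

These functions approximate every bounded measurable $F$, boundedly and in $L^1$ under both $P_{\omega,Y}$ and $P_\omega\otimes Q$. The supremum of the limit is therefore $\mathbb ED_{\rm KL}(P_{Y\mid\omega}\|Q)$. Substitution in (11) gives $\limsup_n\partial_si_n\le\delta I_Z(c)$. Letting $c$ approach $c_*(s,0)$ yields
$$\limsup_n\partial_si_n(s,0)\le\partial_s\mathcal F_*(s,0).\tag{12}$$

**Matching the totals.** The derivatives of $i_n$ in (10) and (12) are uniformly bounded, and $i_n(0,0)=\mathcal F_*(0,0)=0$. The reverse Fatou lemma gives, for $0\le t\le T$,
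$$\limsup_ni_n(1,t)\le\mathcal F_*(1,t),$$
$$\limsup_n\big(i_n(1,T)-i_n(1,t)\big)\le\mathcal F_*(1,T)-\mathcal F_*(1,t).$$
The side observations alone give $i_n(1,T)\ge I_X(TI)$. Hence
$$\liminf_ni_n(1,t)\ge\mathcal F_*(1,t)-\big(\mathcal F_*(1,T)-I_X(TI)\big).$$
By (9), $i_n(1,t)\to\mathcal F_*(1,t)$ for every $t\ge0$. The case $t=0$ is the information formula.

Side information cannot increase the Bayes risk, so
$$\mathrm{mmse}_n\ge\frac2t\big(i_n(1,t)-i_n(1,0)\big).$$
Let $n\to\infty$ and then $t\downarrow0$. Equation (8) gives $\liminf_n\mathrm{mmse}_n\ge\operatorname{tr}M_X(a_*)$. Equation (10) at $t=0$ gives the opposite bound. ∎

## Appendix E. Proof of Theorem 6

Let the noise variance be $1/\beta$. Then $e=\beta$ in (1), and $\psi(c)=c/(c+\beta)$ is strictly increasing. Theorem 4 proves the first assertion.

For the converse, let $A$ have independent $N(0,1/n)$ entries. We use the linear case of Barbier et al. (2019, Theorem 1). For a prior with finite third moment, it gives
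$$\lim_ni_n=\min_{a>0}F_\beta(a),\qquad F_\beta(a)=I_X(a)+\frac\delta2\Big(\frac a{\delta\beta}-1-\log\frac a{\delta\beta}\Big).\tag{13}$$
With $\gamma(a)=\phi(a)+a/\beta$, we have $2aF_\beta'(a)=\gamma(a)-\delta$.

By the Marchenko–Pastur equation, $v=\mathbb E(b+\beta L)^{-1}$ is the unique positive solution of $v^{-1}=b+\delta\beta/(1+\beta v)$. The fixed points of state evolution thus correspond exactly to the roots of $\gamma(a)=\delta$. The iterates increase by the first step of Appendix B, and $a_j\le\beta\,\mathbb EL$. They converge to the smallest root, which we call $a_{\rm alg}$.

Suppose $\phi(a')>\phi(a'')$ for some $a'<a''$. Choose $\beta$ large enough that $\gamma(a')>\gamma(a'')$, and set $\delta=\max_{[0,a'']}\gamma$. Then $0<a_{\rm alg}<a''$. The function $F_\beta$ is nonincreasing on $(0,a'']$ and strictly decreasing near $a''$. It diverges at zero and infinity, so it has a smallest global minimizer $a_{\rm B}$, and $a_{\rm B}>a_{\rm alg}$.

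Let $x^{\rm B}=\mathbb E[x\mid A,y]$. The function $i_n$ is concave in $\beta$, with derivative $(2n)^{-1}\mathbb E\|A(x-x^{\rm B})\|^2$. The left derivative of the limit (13) is the largest value of $\partial_\beta F_\beta=(\delta\beta-a)/(2\beta^2)$ over its minimizers. Hence
$$\limsup_n\tfrac1n\mathbb E\|A(x-x^{\rm B})\|^2\le\frac{\delta\beta-a_{\rm B}}{\beta^2}.$$

By Lemma 7, the normalized squared errors of $\bar x$ and $A\bar x$ can be made arbitrarily close to
$$M_X(a_{\rm alg})\qquad\text{and}\qquad\frac{\phi(a_{\rm alg})}\beta=\frac{\delta\beta-a_{\rm alg}}{\beta^2}.$$
Project $\bar x$ onto a ball of radius $B_3\sqrt n$. For large $B_3$, this changes it with vanishing probability and makes both errors converge in mean.

The posterior mean is an orthogonal projection. Thus $n^{-1}\mathbb E\|A(\bar x-x^{\rm B})\|^2$ is asymptotically at least $(a_{\rm B}-a_{\rm alg})/\beta^2$, up to an arbitrarily small error. The event $\|A\|>2+\sqrt\delta$ contributes $o(1)$ to this expectation. Applying orthogonality once more, now to $\bar x-x$, gives
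$$\limsup_n\mathrm{mmse}_n\le M_X(a_{\rm alg})-\frac{a_{\rm B}-a_{\rm alg}}{\beta^2(2+\sqrt\delta)^2}<M_X(a_{\rm alg}).$$
The model is in a hard phase. ∎

## Appendix F. Earlier tools and their use

| Result | Earlier ingredient | Added here |
|---|---|---|
| Proposition 1 | The covariance bound of Brascamp and Lieb (1976), obtained through the log-normalizer Hessian as in Khilji et al. (2026) for restricted Gaussians | Matrix monotonicity of $\phi$ and $\psi$, with strictness for priors |
| Proposition 2 | Ordering of location experiments by adding independent noise (Lehmann, 1988) | Strict scale monotonicity of self-decomposable priors |
| Theorem 3 | Monotonicity of scalar state evolution (Ma and Ping, 2017) | Existence and uniqueness for every spectrum and output dimension |
| Lemma 7 | Haar conditioning (Rangan et al., 2019; Takeuchi, 2020; Pandit et al., 2020) | A self-contained version for measurable channels and approximate denoisers |
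| Theorem 4 | Area arguments (Montanari and Tse, 2006; Deshpande et al., 2017) | A path of models that preserves uniqueness under invariant designs |
| Theorem 6 | The information formula (13) and the usual reading of a hard phase from its potential | Equivalence between scale monotonicity and the absence of a hard phase over all designs |
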